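# Off-Diagonal Ranks and Robust V-Cycles for Elliptic Optimal Control Problems with Arbitrary Control and Observation Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear-quadratic elliptic control problems in dimension $d\in\{2,3\}$ with cost parameter $\alpha$, in which control and observation act on arbitrary measurable sets. Between separated regions, the solution operator is shown to have numerical rank at most $\alpha^{-(d-1)/6}$, up to logarithmic factors. This holds for the continuous problem and for linear finite elements on quasi-uniform meshes. No smaller exponent is valid for all uniformly elliptic state equations. The estimate leads to a robust V-cycle with enlarged coarse spaces. In exact arithmetic and for $\alpha\ge c\,h^4$, its cost is nearly linear in the number $N$ of nodes. Its set-up is nearly linear for $d=2$ and of order $N^{4/3}$, up to logarithms, for $d=3$. On the other hand, no V-cycle with local components and coarse spaces of the usual size is robust. This fails already for the Laplacian with control and observation on alternating stripes, where the rank is at least of order $\alpha^{-(d-1)/8}$.

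**Key words.** elliptic optimal control, local control, limited observation, multigrid methods, robust methods, hierarchical matrices

**AMS subject classifications.** 65N55, 65N22, 65F55, 49M25

## 1. Introduction

We are concerned with minimizing the functional

$$J(y,u)=\frac12\int_\Omega(\beta_o\,y-y_d)^2\,dx+\frac\alpha2\int_\Omega(u-u_d)^2\,dx$$

over all states $y$ and controls $u$ that satisfy

$$-\operatorname{div}(A\nabla y)+y=\beta_c\,u\quad\text{in }\Omega,\qquad A\nabla y\cdot n=0\quad\text{on }\partial\Omega .$$

The domain $\Omega\subset(0,1)^d$, $d\in\{2,3\}$, is a Lipschitz polygon or polyhedron. The coefficient $A$ is measurable, symmetric, bounded and uniformly positive definite, and $0<\alpha\le1$. The weights $\beta_o,\beta_c:\Omega\to[0,1]$ are arbitrary measurable functions. The main example is given by the characteristic functions of an observation set and a control set. Irregular weights also occur in Newton steps for problems with control constraints and penalized state constraints, where the active sets determine them.

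For $\beta_o=\beta_c=1$, Schöberl, Simon and Zulehner [21] constructed an all-at-once multigrid method whose rate depends neither on the mesh size $h$ nor on $\alpha$. Their main theorem assumes full elliptic regularity and $\alpha\ge c\,h^4$. They point out that the analysis relies on distributed control and distributed observation, and they present this case as a model for more general ones. The regularity assumption was weakened in [23]. Robust preconditioners for limited observation with distributed control are given in [18], [5], and local control with boundary observation is studied in [8]. The recent preconditioner in [14] is uniform with respect to both sets, but its bounds depend on $\alpha$.

Our question is what a robust multilevel method has to look like when both sets are arbitrary. A V-cycle passes information over long distances only through its coarse levels. The decisive quantity is therefore the numerical rank of the solution operator between separated regions. The same quantity governs hierarchical matrices, which are used for related Hessians in [2].

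For a coercive elliptic equation this rank is polylogarithmic in the accuracy [4], [6], [10], [3]. For the Helmholtz equation it grows like a power of the wave number [9]. The optimality system contains terms of order zero and size $\alpha^{-1/2}$. This suggests the wave number $\alpha^{-1/4}$ and the rank $\alpha^{-(d-1)/4}$. For $\alpha\approx h^4$ that is just the number of nodes on a separator, and nothing would be gained over nested dissection. Spatial decay of perturbations was shown in [12], but under stabilizability and detectability assumptions which we do not make.

We prove three results.

1. *The rank.* For a cube of side $H$, the rank is at most
$$(1+\alpha^{-1/2}H^2)^{(d-1)/3}\tag{1.1}$$
times a logarithmic factor, for all weights and without elliptic regularity (Theorem 3.1). On the scale of the domain, the effective wave number is thus at most $\alpha^{-1/6}$.

2. *A robust V-cycle.* There is a V-cycle with (1.1) unknowns per coarse cube, up to logarithms, that solves the discrete system in one sweep (Theorem 4.2). In exact arithmetic it costs $\widetilde O(N+\alpha^{-d/4})$ operations after a set-up of $\widetilde O(N+\alpha^{-(d-1)/2})$ operations, where $\widetilde O$ hides logarithmic factors.

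3. *Lower bounds.* The exponent $(d-1)/6$ is optimal for the class of uniformly elliptic state equations. For $A=I$, alternating stripes produce a rank of order at least $\alpha^{-(d-1)/8}$, also on meshes with $\alpha\approx h^4$ (Theorem 5.1). Consequently, V-cycles with local components and standard coarsening are not robust, even with operator-dependent transfers and Krylov acceleration (Theorem 5.3).

The examples that approach the exponent $(d-1)/6$ use oscillating coefficients whose contrast is large but independent of $\alpha$. For the continuous problem with $A=I$ we do not close the gap between $(d-1)/8$ and $(d-1)/6$. The logarithmic factors are large and have not been optimized, and no numerical experiments are reported.

The upper bound rests on the following observation. In a region without data, the optimal cost equals a flux through the boundary of the region. Up to finitely many modes, this flux is controlled by the cost in a thin layer. There are many layers to choose from, and a trace argument finds one that is good for most solutions at once. Counting dimensions by traces is an idea from the theory of harmonic functions of polynomial growth [7], [16].

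Section 2 introduces the setting and two estimates for the state equation. The rank estimate is proved in Section 3, and the V-cycle is constructed in Section 4. Section 5 contains the lower bounds. The analysis of a periodic cell problem is deferred to an appendix.

## 2. Framework and basic estimates

Let $V$ be the space of continuous piecewise linear functions on a quasi-uniform, shape-regular simplicial mesh with $N$ nodes and maximal element diameter $h\le1/4$. We also admit $V=H^1(\Omega)$ and write $h=0$ in this case. The operator $T:L^2(\Omega)\to V$ is defined by

$$a(Tg,z)=(g,z)\quad\text{for all }z\in V,\qquad a(y,z)=\int_\Omega(A\nabla y\cdot\nabla z+yz)\,dx .$$

It is self-adjoint on $L^2(\Omega)$, with $\|T\|\le1$ and $a(Tg,Tg)\le\|g\|^2$. The state is $y=T(\beta_cu)$.

NOTATION 1. *The inner product and norm of $L^2(S\cap\Omega)$ are written $(\cdot,\cdot)_S$ and $\|\cdot\|_S$, without index if $S=\Omega$. Multiplication by the characteristic function of $S$ is written $\chi_S$, and $S_t$ is the closed $t$-neighborhood of $S$ in the maximum norm. For an operator $X$ between Hilbert spaces, $\operatorname{rank}_\varepsilon X$ is the least rank of an operator $X'$ with $\|X-X'\|\le\varepsilon$. Equivalently, it is the least codimension of a closed subspace on which $X$ has norm at most $\varepsilon$.*

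Unless stated otherwise, positive constants $c$ depend only on $\Omega$, the ellipticity bounds of $A$ and the mesh regularity. They never depend on $\alpha$, $h$, $\beta_o$ or $\beta_c$.

**The optimality system.** Put $\lambda=\alpha^{-1/2}$ and $G=\beta_oT\beta_c$. The optimal control is characterized by $G^*(Gu-y_d)+\alpha(u-u_d)=0$. In terms of the misfit $e=y_d-\beta_oy$ and the scaled control $v=\alpha^{1/2}u$, this reads

$$(I+\lambda\mathcal G)\,\zeta=f,\qquad \mathcal G=\begin{bmatrix}0&G\\-G^*&0\end{bmatrix},\quad \zeta=\begin{bmatrix}e\\v\end{bmatrix},\quad f=\begin{bmatrix}y_d\\\alpha^{1/2}u_d\end{bmatrix}.\tag{2.1}$$

Since $\mathcal G$ is skew-adjoint, the *solution operator*

$$\mathcal R=(I+\lambda\mathcal G)^{-1}$$

satisfies $\|\mathcal R\|\le1$ on $L^2(\Omega)^2$.

With the scaled adjoint state $p=\lambda T(\beta_oe)$ we have

$$\zeta=f+(-\beta_oy,\ \beta_cp).\tag{2.2}$$

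For $h>0$, the coefficient vector $x$ of $(y,p)$ in the nodal basis solves

$$\mathcal Ax=F,\qquad\mathcal A=\begin{bmatrix}\lambda M_o&K\\K&-\lambda M_c\end{bmatrix}.\tag{2.3}$$

Here $K$ is the stiffness matrix of $a$, and $M_o$, $M_c$ are the mass matrices with weights $\beta_o^2$, $\beta_c^2$. The vector $F$ is the load vector of $\lambda(\beta_of_1,\beta_cf_2)$. For $A=I$ and $\beta_o=\beta_c=1$, the matrix $\mathcal A$ is a rescaling of the one in [21].

**Two estimates for the state equation.** The first lemma is a decay estimate of the kind used in [17].

LEMMA 2.1. *There is a constant $q\in(0,1)$ with the following property. Let $S\subset\mathbb R^d$ be compact, $0<\delta\le1$ and $k\in\mathbb N$. Then there is a closed subspace $V'\subset V$ of codimension at most $c\,\delta^{-d}|S_{10k\delta}|$ such that $z=Tg\in V'$ implies*

$$\|\nabla z\|_{S_{2\delta}}^2+\delta^{-2}\|z\|_{S_{2\delta}}^2\le c\left(\delta^2\|g\|^2_{S_{10k\delta}}+q^k\|g\|^2\right).$$

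*If $\delta<h$, the functions in $V'$ vanish on all elements that meet $S_{2\delta}$.*

*Proof.* If $\delta<h$, we define $V'$ by the last property. The set $S_{2\delta}$ is covered by at most $\delta^{-d}|S_{3\delta}|$ cubes of side $\delta$, and each of them meets a bounded number of elements. This proves the lemma in that case.

Let $\delta\ge h$. By uniform refinement of a fixed triangulation, divide $\Omega$ into shape-regular simplices with diameters between $\delta/c$ and $\delta$. We call them cells. Let $V'$ consist of the functions with mean zero on every cell contained in $S_{10k\delta}$. On these cells Poincaré's inequality holds with constant $c\delta$.

Let $\mathcal E_j$ be the contribution of $S_{5j\delta}$ to $a(z,z)$. For $1\le j\le k$ put $t=5j\delta$. Choose $0\le\eta\le1$ with $\eta=1$ on $S_{t+2\delta}$, $\eta=0$ outside $S_{t+3\delta}$ and $|\nabla\eta|\le c/\delta$. Let $w$ be the nodal interpolant of $\eta z$, or $w=\eta z$ if $h=0$. On every element (pointwise if $h=0$),

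$$\|w\|\le c\|z\|,\qquad\|\nabla w\|\le c\left(\|\nabla z\|+\delta^{-1}\|z\|\right).\tag{2.4}$$

We have $w=z$ on $S_{t+\delta}$. The elements on which neither $w=z$ nor $w=0$ lie in $S_{t+4\delta}\setminus S_{t+\delta}$, and the cells meeting them lie in $S_{t+5\delta}\setminus S_t$. Hence $a(z,w)=(g,w)$, (2.4) and Poincaré's inequality give

$$\mathcal E_j\le c_1(\mathcal E_{j+1}-\mathcal E_j)+c\,\delta\,\|g\|_{S_{10k\delta}}\,\mathcal E_{j+1}^{1/2}.$$

By Young's inequality, $\mathcal E_j\le q\,\mathcal E_{j+1}+c\,\delta^2\|g\|^2_{S_{10k\delta}}$ with $q=(c_1+\frac12)/(c_1+1)$. We iterate this estimate and use $\mathcal E_{k+1}\le\|g\|^2$. The left-hand side of the assertion is at most $c\,\mathcal E_1$, so the lemma follows. ∎

The second lemma bounds the flux in Green's formula.

LEMMA 2.2. *Let $U$ be a closed cube, $S=\partial U$, and let $V'$ be the space from Lemma 2.1. If $Tg$ and $Tg'$ belong to $V'$, then*

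$$\left|(g',Tg)_U-(g,Tg')_U\right|\le c\,\delta^2\left(\|g\|^2_{S_{10k\delta}}+\|g'\|^2_{S_{10k\delta}}\right)+c\,q^k\left(\|g\|^2+\|g'\|^2\right).$$

*Proof.* Write $z=Tg$ and $z'=Tg'$. If $\delta<h$, then $\chi_Uz$ and $\chi_Uz'$ belong to $V$, and the left-hand side is $|a(z',\chi_Uz)-a(z,\chi_Uz')|=0$.

Otherwise let $\eta=\max\{0,1-\operatorname{dist}_\infty(\cdot,U)/\delta\}$, and let $w,w'$ be the interpolants of $\eta z,\eta z'$ as above. Then

$$(g',z)_U-(g,z')_U=(g',\chi_Uz-w)-(g,\chi_Uz'-w')+a(z',w)-a(z,w').$$

An element with $\eta=1$ at all vertices, or with $\eta=0$ at all vertices, contributes zero to the right-hand side. All other elements lie in $S_{2\delta}$. For $h=0$ the integrand likewise vanishes outside $S_{2\delta}$. The assertion now follows from (2.4), Young's inequality and Lemma 2.1. ∎

## 3. The rank estimate

For a cube $Q$, let $2Q$ denote the concentric cube of twice the side length.

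THEOREM 3.1 (Rank estimate). *Let $h\ge0$, $0<\alpha\le1$ and $0<\varepsilon\le1$, and let $\beta_o,\beta_c:\Omega\to[0,1]$ be measurable. For every cube $Q$ of side $H\le1$,*

$$\operatorname{rank}_\varepsilon\left(\chi_Q\,\mathcal R\,\chi_{\Omega\setminus2Q}\right)\le c\,\log^{2d}\!\Big(\frac2{\alpha\varepsilon}\Big)\,\left(1+\alpha^{-1/2}H^2\right)^{(d-1)/3}.$$

*Proof.* Let $\mathcal Z$ be the closed space of all $\zeta\in L^2(\Omega)^2$ for which $(I+\lambda\mathcal G)\zeta$ vanishes on $2Q$. Since $\|\mathcal R\|\le1$, it suffices to find a closed subspace of $\mathcal Z$ of the stated codimension on which $\|\zeta\|_Q\le\varepsilon\|\zeta\|$.

*Step 1: cost and flux.* Let $\zeta=(e,v)\in\mathcal Z$, and let $U\subset2Q$ be a cube. Testing (2.1) with $\chi_U\zeta$ gives

$$\|\zeta\|_U^2=\lambda\left[(g,Tg')_U-(g',Tg)_U\right],\qquad g=\beta_cv,\quad g'=\beta_oe .$$

We have $|g|\le|v|$ and $|g'|\le|e|$ pointwise. This is the only property of the weights that we use. With $S=\partial U$, Lemma 2.2 yields

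$$\|\zeta\|^2_U\le c_2\,\lambda\left(\delta^2\|\zeta\|^2_{S_{10k\delta}}+q^k\|\zeta\|^2\right)\tag{3.1}$$

on a subspace of $\mathcal Z$ of codimension at most $c\,\delta^{-d}|S_{10k\delta}|$.

*Step 2: shells and layers.* Put $\tau=\varepsilon^2/2$. Let $L,k,n$ be the smallest positive integers with

$$2^{-L}\le\tau,\qquad c_2\lambda q^k\le\tau/4,\qquad n^3\ge8c_2\lambda H^2 .$$

Choose equally spaced concentric cubes $Q=Q^0\subset Q^1\subset\dots\subset Q^L=2Q$. Fix $i<L$, and divide $Q^{i+1}\setminus Q^i$ into $n$ concentric layers $\Sigma_1,\dots,\Sigma_n$ of thickness $20k\delta$, where

$$\delta=\frac{H}{40\,L\,k\,n}.$$

Let $U_j$ be the cube bounded by the middle surface of $\Sigma_j$. For $U=U_j$, the set $S_{10k\delta}$ in (3.1) is the closure of $\Sigma_j$. So (3.1) holds on a subspace of codimension at most

$$r=c\,k\,(Lkn)^{d-1}.$$

*Step 3: the trace argument.* We equip $\mathcal Z$ with the equivalent Hilbert norm given by

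$$\|\zeta\|_*^2=\|\zeta\|^2_{Q^{i+1}}+\tau\|\zeta\|^2 .$$

Let $W\subset\mathcal Z$ be a subspace of finite dimension $m$ on which $\|\zeta\|^2_{Q^i}\ge\frac12\|\zeta\|_*^2$. We claim that $m\le2r$.

For a $*$-orthonormal basis $\zeta_1,\dots,\zeta_m$ of $W$ put $t_j=\sum_l\|\zeta_l\|^2_{\Sigma_j}$. These numbers are traces, so they do not depend on the basis. The layers are disjoint subsets of $Q^{i+1}$. Hence $\sum_jt_j\le m$, and there is an index $j$ with $t_j\le m/n$.

Since $Q^i\subset U_j$, (3.1) and the choice of $k$ give

$$\tfrac14\|\zeta\|_*^2\le c_2\,\lambda\,\delta^2\,\|\zeta\|^2_{\Sigma_j}$$

on a subspace of $W$ of dimension at least $m-r$. We compute $t_j$ in a basis that contains a basis of this subspace. Using $\delta\le H/n$, we obtain

$$\frac{m-r}4\le c_2\lambda\delta^2\,t_j\le\frac{c_2\lambda H^2}{n^3}\,m\le\frac m8 .$$

This proves the claim.

*Step 4: iteration.* Apply the spectral theorem to the quadratic form $\|\cdot\|_{Q^i}^2$ on $(\mathcal Z,\|\cdot\|_*)$. By Step 3, its spectral subspace for $[\frac12,\infty)$ has dimension at most $2r$. On the orthogonal complement,

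$$\|\zeta\|^2_{Q^i}\le\tfrac12\|\zeta\|^2_{Q^{i+1}}+\tfrac\tau2\|\zeta\|^2 .$$

On the intersection of these $L$ complements we get $\|\zeta\|_Q^2\le(2^{-L}+\tau)\|\zeta\|^2\le\varepsilon^2\|\zeta\|^2$. Its codimension is at most $2rL\le c\,(Lk)^dn^{d-1}$. Finally, $L,k\le c\log(2/(\alpha\varepsilon))$ and $n\le c\,(1+\lambda H^2)^{1/3}$. ∎

We also need the estimate for (2.3) with an arbitrary right-hand side. Vectors are measured in the Euclidean norm $|\cdot|$.

COROLLARY 3.2. *Let $h>0$. Then $\|\mathcal A\|\le c\,(h^{d-2}+\lambda h^d)$ and $\|\mathcal A^{-1}\|\le c\,\lambda h^{-d}$. Let $Q$ be a cube of side $H\in[4h,1]$. Let $E$ be the coordinate projection onto a set of nodes in $Q$, and $E'$ the one onto a set of nodes at $\ell^\infty$-distance at least $H$ from $Q$. Then, for $0<\varepsilon\le1$,*

$$\operatorname{rank}_\varepsilon\left(E\mathcal A^{-1}E'\right)\le c\,\log^{2d}\!\Big(\frac2{\alpha h\varepsilon}\Big)\,(1+\lambda H^2)^{(d-1)/3}.$$

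*Proof.* The bound for $\|\mathcal A\|$ is standard. For each node, choose an adjacent element and the $L^2$-dual basis function on it. In this way every $F$ becomes the load vector of a pair $(g_1,g_2)$ of norm at most $c\,h^{-d/2}|F|$, supported within distance $h$ of the nodes where $F\ne0$. The solution of $\mathcal Ax=F$ is given by

$$(e,v)=\mathcal R(-\beta_oTg_2,\ \beta_cTg_1),\qquad y=Tg_2+\lambda T(\beta_cv),\qquad p=Tg_1+\lambda T(\beta_oe).\tag{3.2}$$

Indeed, (2.1) shows that $e=-\beta_oy$ and $v=\beta_cp$. This gives the bound for $\|\mathcal A^{-1}\|$.

Consider the cubes $Q_t$ with $t/H=\frac3{12},\frac5{12},\frac7{12},\frac9{12}$. The nodal values in $Q$ are bounded by $c\,h^{-d/2}$ times the $L^2$-norm on the first of them. If $F=E'F$, then $g_1$ and $g_2$ vanish in the last one.

Let $U\subset U'$ be two consecutive cubes. Covering $U$ by boundedly many cubes of side $H/6$, we see that $\chi_U\mathcal R(1-\chi_{U'})$ obeys the rank bound of Theorem 3.1. The block $\chi_UT(1-\chi_{U'})$ has $\varepsilon$-rank at most $c\log^d(2/\varepsilon)$. This follows from Lemma 2.1 with $S=U$, $\delta=H/(60k)$ and $k\approx\log(2/\varepsilon)$.

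The products in (3.2) contain at most three factors $T$ or $\mathcal R$. For $U\subset U'\subset U''$ we have

$$\chi_UXY(1-\chi_{U''})=\chi_UX\left[\chi_{U'}Y(1-\chi_{U''})\right]+\left[\chi_UX(1-\chi_{U'})\right]Y(1-\chi_{U''}).$$

Using this identity twice, we write each product as a sum of terms that contain one of the above blocks. We approximate these blocks with accuracy $\varepsilon h^d/(c\lambda)$ and obtain the assertion. ∎

## 4. A robust V-cycle

The method combines local least-squares problems as smoother with spectral coarse spaces. Coarse spaces of this type go back to [3], [22], and were used for normal equations in [1]. The rank estimate tells us how large they have to be. We count arithmetic operations, square roots and comparisons of real numbers, and we assume that $\mathcal A$ has been assembled.

Let $h>0$ and let $\varepsilon\in(0,1]$ be the required residual reduction. Put $\ell=\log(2/(\alpha h\varepsilon))$. The symbol $\widetilde O$ hides a fixed power of $\ell$. By Corollary 3.2 we may rescale the system so that

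$$\|\mathcal A\|\le1,\qquad\|\mathcal A^{-1}\|\le\kappa,\qquad0\le\log\kappa\le c\,\ell .$$

**The levels.** Level $j=0,\dots,J$ consists of the dyadic cubes of side $2^{-j}$ in $[0,1]^d$, where $4h\le2^{-J}<8h$. Each node is assigned to one cube of level $J$ that contains it, and thereby to the ancestors of that cube.

For a cube $Q$, let $Q^*$ consist of $Q$ and the cubes of the same level that touch it. Adding one more ring of cubes gives $Q^{**}$. We write $E_Q$, $E_{Q^*}$, $E_{Q^{**}}$ for the corresponding coordinate projections. The matrix $\mathcal A$ couples only neighboring cubes. We set

$$\Theta=4\kappa N,\qquad\tau=\varepsilon\,\kappa^{-1}(25\,\Theta)^{-J}.$$

Then $\log(1/\tau)\le c\,\ell^2$. By Corollary 3.2, every cube $Q$ of level $j$ satisfies

$$\operatorname{rank}_\tau\left(E_Q\mathcal A^{-1}(I-E_{Q^*})\right)\le r_j,\qquad r_j=\left\lceil c\,\ell^{4d}\,(1+\lambda4^{-j})^{(d-1)/3}\right\rceil.\tag{4.1}$$

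We take $c$ so large that $r_J$ also bounds the number of unknowns in a cube of level $J$.

**The coarse spaces.** We construct spaces $\mathbb R^{2N}=X_J\supset X_{J-1}\supset\dots\supset X_0$ of the form $X_j=\bigoplus_QX_Q$. Here $Q$ runs through level $j$ and $X_Q\subset\operatorname{range}E_Q$. Given $X_j$ and a cube $P$ of level $j-1$, put

$$Y_P=E_{P^{**}}X_j,\qquad|w|_P^2=|E_{P^*}\mathcal Aw|^2+\tau^2|w|^2\quad\text{for }w\in Y_P .$$

The next lemma defines $X_P$.

LEMMA 4.1 (Approximation property). *From the matrix of the form $|\cdot|_P^2$ one can compute, in $O(r_j^3)$ operations, a space $X_P\subset E_PX_j$ of dimension at most $r_{j-1}$ such that*

$$\operatorname{dist}(E_Pw,X_P)\le\Theta\,|w|_P\quad\text{for all }w\in Y_P .$$

*On level $0$ one can take $X_0=\{0\}$.*

*Proof.* We have

$$E_Pw=E_P\mathcal A^{-1}E_{P^*}\mathcal Aw+E_P\mathcal A^{-1}(I-E_{P^*})\mathcal Aw .$$

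The first term is bounded by $\kappa|w|_P$. The second term vanishes on level $0$, which proves the last assertion. In general, by (4.1), it differs from a map of rank at most $r=r_{j-1}$ by at most $\tau|w|\le|w|_P$. So the map $E_P:(Y_P,|\cdot|_P)\to E_PX_j$ has at most $r$ singular values above $2\kappa$.

Let $Z$ be the product of this map with its adjoint. It is a positive definite matrix of order $n\le\min\{2N,2^dr_j\}$. If $n\le r$, take $X_P=E_PX_j$. Otherwise its singular values satisfy $\sigma_{r+1}(Z)\le4\kappa^2$. The strong rank-revealing QR factorization [13] selects, in $O(n^3)$ operations, $r$ columns of $Z$ such that the orthogonal projection $\Pi$ onto their span satisfies $\|(I-\Pi)Z\|\le n^2\sigma_{r+1}(Z)$. We take this span as $X_P$. The squared norm of $(I-\Pi)E_P$ is then $\|(I-\Pi)Z(I-\Pi)\|\le\Theta^2$. ∎

**The cycle.** Set $F_J=F$. For $j=J,\dots,1$ perform two steps.

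1. Smoothing. For every cube $P$ of level $j-1$, compute the minimizer $w_P\in Y_P$ of
$$|E_{P^*}(F_j-\mathcal Aw)|^2+\tau^2|w|^2.\tag{4.2}$$
Put $x_j=\sum_PE_Pw_P\in X_j$.

2. Restriction. Pass the residual $F_{j-1}=F_j-\mathcal Ax_j$ to the next level.

Then add the corrections, from coarse to fine, to obtain $x=x_1+\dots+x_J$.

THEOREM 4.2 (Convergence and cost). *For all measurable weights $\beta_o,\beta_c:\Omega\to[0,1]$, all $\alpha\in(0,1]$ and all $F$, one cycle yields*

$$|F-\mathcal Ax|\le\varepsilon\,|F| .$$

*The cycle requires $\widetilde O(N+\alpha^{-d/4})$ operations and storage. The set-up requires $\widetilde O(N+\alpha^{-(d-1)/2})$ operations.*

*In particular, for $\alpha\ge c\,h^4$ the cycle costs $\widetilde O(N)$. The set-up then costs $\widetilde O(N)$ if $d=2$ and $\widetilde O(N^{4/3})$ if $d=3$.*

*Proof.* Define

$$\psi_j^2=\min_{z\in X_j}\left(|F_j-\mathcal Az|^2+\tau^2|z|^2\right).$$

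Then $\psi_J\le\tau\kappa|F|$ and $\psi_0=|F_0|=|F-\mathcal Ax|$. By the choice of $\tau$, it suffices to show $\psi_{j-1}\le25\,\Theta\,\psi_j$.

Let $z$ be the minimizer on level $j$. Put $\rho=F_j-\mathcal Az$ and $z_P=E_{P^{**}}z\in Y_P$. Since $E_{P^*}\mathcal Az_P=E_{P^*}\mathcal Az$, the value of (4.2) at $z_P$ is

$$m_P^2=|E_{P^*}\rho|^2+\tau^2|z_P|^2,\qquad\text{and}\qquad\sum_Pm_P^2\le5^d\psi_j^2 .$$

As $w_P$ minimizes the nonnegative quadratic functional (4.2), we have $|z_P-w_P|_P\le m_P$.

Let $z'\in X_{j-1}$ be the sum over $P$ of the orthogonal projections of $E_P(z_P-w_P)$ onto $X_P$. Since $z-x_j=\sum_PE_P(z_P-w_P)$, Lemma 4.1 and the definition of $|\cdot|_P$ give

$$|z-x_j-z'|^2\le\Theta^2\sum_Pm_P^2,\qquad\tau^2|z'|^2\le\sum_Pm_P^2 .$$

Now $F_{j-1}-\mathcal Az'=\rho+\mathcal A(z-x_j-z')$. Therefore

$$\psi_{j-1}\le\left(1+5^{d/2}(\Theta+1)\right)\psi_j\le25\,\Theta\,\psi_j .$$

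We turn to the cost. Let the columns of $W_Q$ be an orthonormal basis of $X_Q$. It is stored through its coefficients in the bases of the children of $Q$. For each cube $Q$ of level $j$ and all $Q',Q''\in Q^*$ we keep only

$$W_{Q'}^T\mathcal AE_Q\mathcal AW_{Q''}\qquad\text{and}\qquad W_{Q'}^T\mathcal AE_QF_j .\tag{4.3}$$

The forms $|\cdot|_P^2$ and the normal equations of (4.2) are assembled from boundedly many of these blocks. The data (4.3) on level $j-1$ are obtained by subtracting the contribution of $x_j$, summing over children and multiplying by the stored coefficients. The local matrices are inverted during the set-up. So a cube of level $j$ costs $O(r_j^3)$ operations in the set-up, and $O(r_j^2)$ operations and storage in the cycle.

Distinguishing the cases $4^j\ge\lambda$ and $4^j<\lambda$, we find for fixed $\theta>0$ that

$$\sum_{j=0}^J2^{jd}\,(1+\lambda4^{-j})^{\theta}=\widetilde O\left(N+\lambda^{d/2}+\lambda^\theta\right).\tag{4.4}$$

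For the cycle, $\theta=2(d-1)/3\le d/2$. For the set-up, $\theta=d-1\ge d/2$. The last assertions follow from $N\approx h^{-d}$. ∎

For comparison, nested dissection with classical elimination needs a set-up of order $N^{3/2}$ for $d=2$ and $N^2$ for $d=3$. Note also that the cycle consists of only $O(\log N)$ rounds of independent matrix-vector products.

REMARK 1. *Suppose that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations, with $\omega>2$. In Lemma 4.1 one may take the range of $Z\Xi$ instead, where $\Xi$ is a Gaussian $n\times r$ matrix. If $U$ contains the leading $r$ eigenvectors of $Z$, then by [15, Theorem 9.1],*

$$\|(I-\Pi)Z\|\le\left(1+\|\Xi\|\,\|(U^T\Xi)^{-1}\|\right)\sigma_{r+1}(Z).$$

*With probability at least $1-1/N$, the factor is bounded by a fixed power of $N$ for all cubes, and we enlarge $\Theta$ accordingly. The set-up then needs only products, inversions and Cholesky factorizations. So (4.4) applies with $\theta=\omega(d-1)/3$. For $d=3$ and $\alpha\ge c\,h^4$ the set-up costs $\widetilde O(N+N^{4\omega/9})$. The bound $9/4$ for the exponent of matrix multiplication, announced in [19], would make this $N^{1+o(1)}$.*

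## 5. Lower bounds

In this section $\Omega=(0,1)^d$. We consider the two regions

$$\Omega_1=\{x\in\Omega:|x_1-\tfrac12|\le\tfrac18\},\qquad\Omega_2=\{x\in\Omega:|x_1-\tfrac12|\ge\tfrac14\}$$

and put $r(\varepsilon)=\operatorname{rank}_\varepsilon(\chi_{\Omega_1}\mathcal R\chi_{\Omega_2})$. Covering $\Omega_1$ by cubes, we obtain from Theorem 3.1 that $r(\varepsilon)\le c\,\alpha^{-(d-1)/6}\log^{2d}(2/(\alpha\varepsilon))$.

THEOREM 5.1 (Lower bounds for the rank). *There is a constant $\varepsilon_0>0$ for which the following holds. In both cases $\beta_o$ and $\beta_c$ are characteristic functions of disjoint open sets that depend on $\alpha$.*

*(a) For $A=I$ there is a sequence of problems with $\alpha\to0$ and*
$$r(\varepsilon_0)\ge c\,\alpha^{-(d-1)/8}.$$
*This holds for $h=0$ and on all meshes with $h\le c\,\alpha^{1/4}$.*

*(b) For every $\gamma<(d-1)/6$ there are $\nu\ge1$ and a sequence of problems with $\alpha\to0$ and coefficients $I\le A\le\nu^2I$ such that*
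$$r(\varepsilon_0)\ge\alpha^{-\gamma}.$$
*For each problem, this holds for $h=0$ and on all sufficiently fine meshes.*

Both examples consist of alternating layers of control and observation. They carry waves that travel in the direction $x_1$ with little damping.

**The construction.** Let $n$ be a large even integer and $\delta\in(0,1)$ a small constant. We use the variable $\xi=nx$ in the cylinder $\mathbb R\times(0,n)^{d-1}$. Let $B_1,\dots,B_{n^{d-1}}$ be the balls of radius $1/4$ whose centers have first coordinate $0$ and all other coordinates in $\{\frac12,\frac32,\dots,n-\frac12\}$. We define a coefficient $\hat A$ and a set $S$ as follows.

- Case (a): $\hat A=I$ and $S=\{|\xi_1|<s\}$ with $s=\delta/n$.
- Case (b): Let $\nu>2d$. In each ball $B_i+je_1$, $j\in\mathbb Z$, the matrix $\hat A$ has eigenvalue $1$ in the radial direction and $\nu^2$ in the tangential directions. Elsewhere $\hat A=I$. The set $S$ is the union of the balls of radius $s=n^{-2/\nu}$ concentric with the $B_i$.

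We put $A(x)=\hat A(nx)$. The control set corresponds to the translates $S+je_1$ with even $j$, and the observation set to those with odd $j$. In Case (b), constants may depend on $\nu$.

Let $\mathcal W$ be the space of complex functions, locally in $H^1$, with $w(\xi+2e_1)=-w(\xi)$. Integrals and norms in $\mathcal W$ refer to the cell $-\frac12<\xi_1<\frac32$. For $|\eta|\le1$ define

$$b_\eta(w,z)=\int\hat A(\nabla+i\eta e_1)w\cdot\overline{(\nabla+i\eta e_1)z}+n^{-2}w\bar z\ d\xi .$$

Antiperiodicity gives $\|w\|\le\frac2\pi\|\partial_1w\|$, so $b_\eta$ is coercive on $\mathcal W$, uniformly in $n$ and $\eta$. For $\theta\in L^2(S)$ let $Y_\eta\theta\in\mathcal W$ solve $b_\eta(Y_\eta\theta,z)=\int_S\theta\bar z$ for all $z\in\mathcal W$. Define the operator $\hat G(\eta)$ on $L^2(S)$ by

$$\hat G(\eta)\theta=(Y_\eta\theta)(\,\cdot+e_1)\big|_S .$$

The following lemma is proved in the appendix.

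LEMMA 5.2. *For fixed $\delta$ and all sufficiently large $n$, there are $\sigma>0$ and a space $\mathcal X\subset L^2(S)$ of real functions such that*

$$\left\|\frac n\sigma\,\hat G(\eta)\theta+i\,n\eta\,\theta\right\|\le c\,\delta\left(1+(n\eta)^2\right)\|\theta\|\quad\text{for }\theta\in\mathcal X,\ |\eta|\le1,$$

*with $c$ independent of $\delta$ and $n$. Moreover, with constants that may depend on $\delta$:*

- *in Case (a), $\sigma\approx1/n$ and $\dim\mathcal X\ge c\,n^{d-1}$;*
- *in Case (b), $n^{-2d/\nu}/c\le\sigma\le c$ and $\dim\mathcal X\ge c\,n^{d-1-2d/\nu}/\log n$.*

*Proof of Theorem 5.1.* Choose $\alpha$ so that $\lambda=n^3/\sigma$. Then $\lambda\le n^5$ for large $n$. We first take $h=0$.

For $\theta\in L^2(S)$ let $\theta^c$ be the function equal to $(-1)^j\theta(\cdot-2je_1)$ on $S+2je_1$ and zero elsewhere. Put $\theta^o=\theta^c(\cdot-e_1)$ and

$$(\iota\theta)(x)=\left(\theta^o(nx),\ \theta^c(nx)\right).$$

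The function $|\iota\theta|^2$ has period $1/n$ in $x_1$. Hence $\iota:L^2(S)\to L^2(\Omega)^2$ is a multiple of an isometry.

Let $\widetilde{\mathcal G}$ be the analogue of $\mathcal G$ on $(\mathbb R/2\mathbb Z)\times(0,1)^{d-1}$. Let $k\in\mathbb Z$ and $\eta=\pi k/n$ with $|\eta|\le1$. The source $e^{i\eta\xi_1}\theta^c$ produces the state $n^{-2}e^{i\eta\xi_1}Y_\eta\theta$. The source $e^{i\eta\xi_1}\theta^o$ produces $n^{-2}e^{i\eta\xi_1}(Y_\eta\theta)(\cdot-e_1)$. By antiperiodicity, $(Y_\eta\theta)(\cdot-e_1)=-\hat G(\eta)\theta$ on $S$. This sign cancels the one in the definition of $\mathcal G$, so

$$\lambda\widetilde{\mathcal G}\left(e^{i\pi kx_1}\,\iota\theta\right)=e^{i\pi kx_1}\,\iota\left(\frac n\sigma\,\hat G(\eta)\theta\right).\tag{5.1}$$

Fix a real function $\varphi\in C_c^\infty(0,1)$ with $\varphi(x_1)=e^{x_1}$ on $[\frac14,\frac34]$. Extend it by zero to $\mathbb R/2\mathbb Z$ and expand it in a Fourier series. For $|k|\le n/\pi$ we use (5.1) and Lemma 5.2. For the other $k$ we use $\|\lambda\widetilde{\mathcal G}\|\le n^5$ and the rapid decay of the Fourier coefficients. For $\theta\in\mathcal X$ and large $n$ this gives

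$$\left\|\lambda\widetilde{\mathcal G}(\varphi\,\iota\theta)+\varphi'\,\iota\theta\right\|\le c\,\delta\,\|\iota\theta\|,$$

where the norm on the left is taken over the periodic domain.

The coefficient and both sets are symmetric under $x_1\mapsto-x_1$. By the method of images, $\mathcal G(\varphi\,\iota\theta)$ is the restriction to $\Omega$ of the sum of $\widetilde{\mathcal G}(\varphi\,\iota\theta)$ and its reflection. Since $\varphi'\iota\theta$ is supported in $\Omega$, the same estimate holds for $\mathcal G$ with twice the constant.

Put $f=(\varphi-\varphi')\,\iota\theta$. This function is supported in $\Omega_2$. From $\|\mathcal R\|\le1$ we obtain

$$\|\mathcal Rf-\varphi\,\iota\theta\|\le c\,\delta\,\|\iota\theta\| .$$

Moreover, $\|f\|\le\|\varphi-\varphi'\|_\infty\|\iota\theta\|$, and $\|\varphi\,\iota\theta\|_{\Omega_1}\ge\frac12\|\iota\theta\|$ for large $n$. We fix $\delta$ so small that $c\,\delta\le\frac14$, and put $\varepsilon_0=1/(12\|\varphi-\varphi'\|_\infty)$. Then

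$$\|\mathcal Rf\|_{\Omega_1}\ge3\,\varepsilon_0\|f\|\tag{5.2}$$

on a space of dimension $\dim\mathcal X$. Hence $r(\varepsilon_0)\ge\dim\mathcal X$.

In Case (a), $\alpha\approx n^{-8}$, which gives the stated bound. In Case (b), $\alpha\to0$ and $\alpha^{-1}\le c\,n^{6+4d/\nu}$. The stated bound follows for large $n$ if $\nu$ is chosen so that $\gamma\,(6+4d/\nu)<d-1-2d/\nu$.

For $h>0$, the resolvent identity shows that the discrete and the continuous solution operators differ by at most $\lambda\|T_h-T_0\|$, where the index denotes the mesh size. This tends to zero with $h$, because the embedding $H^1(\Omega)\subset L^2(\Omega)$ is compact. For $A=I$ it is at most $c\,\lambda h^2$, by $H^2$-regularity on the cube. Once it is below $\varepsilon_0$, (5.2) holds for the discrete operator with $2\varepsilon_0$ in place of $3\varepsilon_0$. ∎

**Consequences for multigrid methods.** Let $J$ be as in Section 4. We call a matrix $\mathcal B=\mathcal B_J$ a *local V-cycle* if

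$$\mathcal B_j=\mathcal S_j+\mathcal P_j\,\mathcal B_{j-1}\,\mathcal Q_j,\qquad j=1,\dots,J,$$

where $\mathcal B_0$ is arbitrary and the other matrices are local in the following sense. Each coordinate is attached to a point, which on level $J$ is its node. Entries of $\mathcal S_j$, $\mathcal P_j$, $\mathcal Q_j$ vanish if the two points are more than $c_*2^{-j}$ apart. Let $N_j$ be the number of rows of $\mathcal B_j$.

The usual V-cycle has this form if its coarse matrices and transfers are local and it uses a fixed number of local smoothing steps. Examples are Jacobi steps, multicolor Gauss–Seidel steps, and the Uzawa steps with diagonal blocks from [21]. The entries may depend on the problem in any way. The cycle of Section 4, implemented by (4.3), is of this form too.

THEOREM 5.3 (Necessary size of the coarse levels). *Let $\mathcal B$ be a local V-cycle for (2.3). Suppose that for every $f$ the Krylov space*

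$$\operatorname{span}\{(\mathcal B\mathcal A)^i\mathcal BF:0\le i<m\}$$

*contains a vector for which (2.2) approximates $\mathcal Rf$ with error at most $\varepsilon_0\|f\|$. Then*

$$m\,N_j\ge r(\varepsilon_0)\quad\text{for every level }j\text{ with }2^j>8(2c_*+3)\,m .$$

*In particular, if $N_j\le c_*2^{jd}$ on all levels, the problems of Theorem 5.1(a) require*

$$m\ge c\,\alpha^{-(d-1)/(8(d+1))},$$

*where $c$ also depends on $c_*$.*

*Proof.* Unrolling the recursion gives $\mathcal B=\mathcal B'+\mathcal B''$. Here $\mathcal B'$ collects the terms with $\mathcal S_{j+1},\dots,\mathcal S_J$ and couples points at distance at most $2c_*2^{-j}$. The matrix $\mathcal B''$ contains the factor $\mathcal B_j$ and has rank at most $N_j$. By induction on $i<m$,

$$(\mathcal B\mathcal A)^i\mathcal BF-(\mathcal B'\mathcal A)^i\mathcal B'F\in\mathcal Y,\qquad\mathcal Y=\sum_{l<m}\operatorname{range}\left((\mathcal B'\mathcal A)^l\mathcal B''\right).$$

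The space $\mathcal Y$ does not depend on $F$, and $\dim\mathcal Y\le mN_j$.

Let $f$ be supported in $\Omega_2$. The finite element functions given by $(\mathcal B'\mathcal A)^i\mathcal B'F$ are supported within distance $(m(2c_*+1)+2)2^{-j}<\frac18$ of $\Omega_2$, so they vanish on $\Omega_1$. On $\Omega_1$, all approximations therefore lie in one space of dimension at most $mN_j$. Projecting orthogonally onto this space shows that $r(\varepsilon_0)\le mN_j$.

For the last assertion, take the smallest admissible $j$, which gives $r(\varepsilon_0)\le c\,m^{d+1}$. If there is no admissible level, then $2^J\le c\,m$. Since $\mathcal R-I$ has rank at most $2N$, we then have $r(\varepsilon_0)\le2N\le c\,m^d$. ∎

REMARK 2. *Suppose that the number of iterations is bounded independently of $\alpha$. By Theorems 5.1(b) and 5.3, a level with a bounded number of cubes must then carry at least $c\,\alpha^{-\gamma}$ unknowns on the problems constructed there, for any given $\gamma<(d-1)/6$. The cycle of Section 4 uses $\widetilde O(\alpha^{-(d-1)/6})$ unknowns on such levels. In this sense its coarse spaces have the optimal exponent. Theorem 5.3 makes no statement about W-cycles or nonlocal smoothers.*

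## Appendix

*Proof of Lemma 5.2.* Let $\mu=|S\cap B_i|$. Then $\mu\approx s$ in Case (a) and $\mu\approx s^d$ in Case (b). We have $\|w\|_{L^2(S)}^2\le t\,\|w\|_{H^1}^2$ on $\mathcal W$, with $t=c\,s$ in Case (a), by the trace inequality, and $t=1$ in Case (b).

*Step 1: expansion in $\eta$.* The form $b_\eta$ is uniformly coercive and polynomial in $\eta$. Hence $Y_\eta\theta$ and its first two derivatives with respect to $\eta$ are bounded in $H^1$ by $c\,t^{1/2}\|\theta\|$. Consequently, $\hat G(\eta)$ and its first two derivatives are compact and have norm at most $c\,t$.

Since $b_\eta$ is Hermitian,

$$(\hat G(\eta)\theta,\theta')=b_\eta\left((Y_\eta\theta)(\cdot+e_1),\,Y_\eta\theta'\right).$$

The shift by $e_1$ preserves $b_\eta$, and its square is $-I$. So $\hat G(\eta)$ is skew-adjoint. Also $\overline{\hat G(\eta)}=\hat G(-\eta)$. Therefore $\hat G'(0)=-iD$ with a real, symmetric, compact operator $D$, and

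$$\|D\|\le c\,t,\qquad\|\hat G(\eta)+i\eta D\|\le\|\hat G(0)\|+c\,t\,\eta^2 .\tag{A.1}$$

*Step 2: the operator $\hat G(0)$ is small.* We show that

$$\|\hat G(0)\|\le c\,s^2\ \text{ in Case (a)},\qquad\|\hat G(0)\|\le c\,s^\nu\ \text{ in Case (b)}.\tag{A.2}$$

If $\theta$ is even in $\xi_1$, then $Y=Y_0\theta$ is even about $\xi_1=0$. By antiperiodicity it is odd about $\xi_1=1$. Thus $\hat G(0)$ maps even functions to odd ones, and in the same way odd functions to even ones. As it is real and skew-adjoint, it suffices to consider real, even $\theta$ with $\|\theta\|=1$.

In Case (a), expand $Y$ in the Neumann eigenfunctions of the cross-section. For $|\xi_1-1|<3/4$, each coefficient is a multiple of $\sinh(\kappa(\xi_1-1))$ for some $\kappa>0$. So $\|Y(1+\tau,\cdot)\|/|\tau|$ is nondecreasing in $|\tau|$ there. It follows that $\|Y\|_{L^2(S+e_1)}\le c\,s^{3/2}\|Y\|\le c\,s^2$.

In Case (b) we use an energy argument as in [20]. The function $Y$ solves the homogeneous equation in $B_i+e_1$. Being odd, it has mean zero on all concentric spheres. Let $\mathcal E(\rho)$ be its energy in the concentric ball of radius $\rho\le\frac14$. Poincaré's inequality on the sphere of radius $\rho$ gives, for almost every $\rho$,

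$$\mathcal E(\rho)=\int Y\,\partial_\rho Y\le\rho\,\|\nabla_{\rm tan}Y\|\,\|\partial_\rho Y\|\le\frac\rho{2\nu}\,\mathcal E'(\rho),$$

where the integral and the norms refer to that sphere. Hence $\mathcal E(s)\le(4s)^{2\nu}\mathcal E(\frac14)$. By the same Poincaré inequality, the squared $L^2$-norm of $Y$ on the ball of radius $s$ is at most $\mathcal E(s)$. Summation over $i$ gives (A.2).

*Step 3: a lower bound for $D$.* Let $\theta=\theta_i=\mu^{-1/2}\chi_{S\cap B_i}$, $Y=Y_0\theta$ and $P=Y(\cdot-e_1)$. We differentiate the equation for $Y_\eta\theta$ at $\eta=0$ and test with $P$. This gives

$$(D\theta,\theta)=\int_{-1/2}^{3/2}\Phi(\tau)\,d\tau,\qquad\Phi(\tau)=\int_{\xi_1=\tau}e_1\cdot\hat A\,(Y\nabla P-P\nabla Y).$$

The equations for $Y$ and $P$ imply $\Phi'(\tau)=\int_{\xi_1=\tau}(P\theta^c-Y\theta^o)$ in the sense of distributions. So $\Phi$ varies by at most $2\|\hat G(0)\|$ on the cell.

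Near $\xi_1=\frac12$ we have $\hat A=I$, and $P$ is the mirror image of $Y$ in that plane. Also $Y=0$ on $\xi_1=1$. Integration by parts gives

$$\Phi(\tfrac12)=-2\int_{\xi_1=1/2}Y\partial_1Y=2\,\mathcal E_+,\qquad\mathcal E_+=\int_{1/2<\xi_1<1}\left(\hat A\nabla Y\cdot\nabla Y+n^{-2}Y^2\right).$$

Therefore $(D\theta,\theta)\ge4\,\mathcal E_+-4\|\hat G(0)\|$.

To bound $\mathcal E_+$, let $C_i$ be the box with the same center as $B_i$, length $2$ in $\xi_1$ and side $1$ in the other directions. Let $B'\subset C_i$ be the ball of radius $\frac18$ on its axis, centered at $\xi_1=\frac34$. Let $w\in H_0^1(C_i)$ solve

$$-\operatorname{div}(\hat A\nabla w)+n^{-2}w=\chi_{B'} .$$

Then $w\ge0$, and $\int_{B'}w\ge c$ by Dirichlet's principle. The weak Harnack inequality [11, Theorem 8.18] bounds the mean of a nonnegative supersolution on an interior ball by a multiple of its infimum on a smaller concentric ball. Applied along a chain of balls, it gives $w\ge c$ on $B_i$.

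The function $Y$ vanishes on $\xi_1=\pm1$ and has a nonnegative source between these planes. By the maximum principle it is nonnegative there, and it dominates the solution in $H^1_0(C_i)$ with source $\theta$. By symmetry of the operator,

$$\int_{B'}Y\ge\int\theta\,w\ge c\,\mu^{1/2}.$$

Friedrichs' inequality now yields $\mathcal E_+\ge c\,\mu$. By (A.2), $\|\hat G(0)\|/\mu\to0$ as $n\to\infty$. So there is a constant $c_3>0$ with

$$(D\theta_i,\theta_i)\ge2c_3\,\mu\quad\text{for all }i\text{ and all large }n .$$

*Step 4: choice of $\mathcal X$.* The $n^{d-1}$ functions $\theta_i$ are orthonormal. The compression of $D$ to their span has trace at least $2c_3\mu\,n^{d-1}$ and norm at most $c\,t$. Hence it has at least $c\,(\mu/t)\,n^{d-1}$ eigenvalues greater than or equal to $c_3\mu$. By the min-max principle, so has $D$.

Cover $[c_3\mu,\|D\|]$ by intervals of the form $[\sigma,(1+\delta)\sigma]$. One of them, with $c_3\mu\le\sigma\le c\,t$, contains at least

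$$\frac{c\,\delta\,(\mu/t)\,n^{d-1}}{1+|\log(t/\mu)|}$$

eigenvalues of $D$. Let $\mathcal X$ be the span of the corresponding real eigenvectors. This gives the stated bounds for $\sigma$ and $\dim\mathcal X$. For $\theta\in\mathcal X$, (A.1) yields

$$\left\|\frac n\sigma\hat G(\eta)\theta+in\eta\,\theta\right\|\le\left(\frac{n\|\hat G(0)\|}{\sigma}+\delta\,|n\eta|+\frac{c\,t}{n\sigma}(n\eta)^2\right)\|\theta\| .$$

In Case (a), $n\|\hat G(0)\|/\sigma\le c\,ns=c\,\delta$ and $t/(n\sigma)\le c/n$. In Case (b), both quantities are at most $c\,n^{-1+2d/\nu}$. In either case the assertion follows for large $n$. ∎
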